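\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\me}[3]{\langle #1|#2|#3\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title[Lower bound for adiabatic minimization]{Near-classical lower bound for ground-state adiabatic minimization of real black-box costs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The unstructured adiabatic algorithm for minimizing a cost function on $N$ points is tuned with the first inverse moment of the costs, which it needs to precision about $N^{-1/2}$. We show that for real black-box costs no choice of driver, ancillas or schedule removes the need for such information. The Hamiltonian is assumed to have norm at most one, to be affine in the costs, and to couple to them through a bounded number of registers; $o(N)$ classical evaluations are allowed. Every algorithm that relies on the local adiabatic condition for a simple ground state then needs time $\Omega(N/\log N)$, on instances that a non-adiabatic protocol solves in time $O(\sqrt N)$. For arbitrary evolutions, the running time multiplied by the time integral of the energy above the ground level is $\Omega(N/\log N)$. Both bounds are sharp up to the logarithm.
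\end{abstract}

\maketitle

\section{Introduction}

Inverse moments govern the simplest adiabatic algorithm for optimization. Let $f$ be a cost function on $N$ points with a unique minimizer $x$. Let $\hat f$ be the diagonal matrix with entries $f(y)$, and let $|+\rangle$ be the uniform superposition. The algorithm interpolates between $-\proj{+}$ and $\hat f$. \v Znidari\v c and Horvat~\cite{ZH} found that the position and the width of the avoided crossing on this path are determined by
\begin{equation}
\gamma_{-r}=\frac1N\sum_{y\ne x}\frac1{(f(y)-f(x))^r},\qquad r=1,2.
\label{eq:gamma}
\end{equation}
This motivated the expansion of binomial and Poisson inverse moments in~\cite{Z}. To reach the Grover time $\sqrt N$ the schedule has to slow down at the crossing, so $\gamma_{-1}$ is needed in advance with an error of about $N^{-1/2}$. Minimum finding in the circuit model needs no such advice~\cite{DH}. Braida {\em et al.}~\cite{Braida} proved that $\gamma_{-1}$ is hard to compute. They asked whether an adiabatic device and a classical computer can nevertheless achieve a Grover speedup for minimum finding, perhaps with extra qubits or intermediate Hamiltonians. We show that for real black-box costs they cannot.

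Our setting is as follows. Costs take values in $[0,1]$. A family of Hermitian matrices, of any finite size, is {\em admissible} if
\begin{equation}
H_f=D+\sum_{y=1}^N f(y)B_y,\qquad \|H_f\|\le1\quad\text{for all }f\in[0,1]^N,
\label{eq:model}
\end{equation}
and there are orthogonal projections $P_y$ with
\begin{equation}
P_yB_y=B_y,\qquad \sum_{y=1}^N P_y\le L .
\label{eq:L}
\end{equation}
The matrices $D$, $B_y$, $P_y$ do not depend on $f$. The fixed number $L\ge1$ counts the registers that feel the cost. For example, take $H_f=D+\sum_{j=1}^L C_j\hat f^{(j)}$, where $\hat f^{(j)}$ acts on register $j$ and $C_j$ is any Hermitian matrix acting outside it. Then (\ref{eq:L}) holds with $P_y$ the projection on the states in which some register holds $y$. Thus ancillas, catalysts, non-local or non-stoquastic drivers, and controlled couplings of either sign are all allowed, and all may depend on time.

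The hard instances are {\em planted}. Fix any known background $f_0\in(0,1]^N$, $N\ge2$. Let $x$ be uniform on $\{1,\dots,N\}$, let $\theta\in[0,\min f_0)$ be an independent random variable, and put
\begin{equation}
f(x)=\theta,\qquad f(y)=f_0(y)\quad(y\ne x).
\label{eq:planted}
\end{equation}
Our bounds involve the law of $\theta$ only through
\begin{equation}
\sigma=\frac1{\sqrt N},\qquad Q=\sup_z\Pp(z\le\theta\le z+\sigma),\qquad \kappa=\frac{LQ\log N}{\sqrt N}.
\label{eq:kappa}
\end{equation}
Here $Q$ is the best chance of guessing the optimal value to precision $\sigma$. When the minimum is well separated, it is comparable to the best chance of guessing $\gamma_{-1}$ to that precision (Corollary~\ref{cor:main}).

Let us recall what is known. Farhi and Gutmann~\cite{FG} proved the lower bound $\Omega(\sqrt N)$ for Hamiltonian search with any driver. Van Dam, Mosca and Vazirani~\cite{DMV} and Roland and Cerf~\cite{RC} attained it adiabatically for a marked item of known energy. Farhi {\em et al.}~\cite{FGGN} extended the lower bound to general costs with a projector driver. Cao and Elgart~\cite{CE} noted that the fast schedule presupposes precise knowledge of the marked energy. They proved a bound of order $N/\log N$ for a two-term interpolation with a generic low-rank driver, assuming that the speed of the schedule is bounded below. Theirs is the closest earlier result that we know. Jarret {\em et al.}~\cite{JLLW} obtained time about $N^{2/3}$ for gapped costs whose minimum is normalized to zero, a case in which $Q=1$. Slutskii {\em et al.}~\cite{SABH} showed that the Roland--Cerf schedule fails when the marked energy is misspecified, and Atia, Oren and Katz~\cite{AOK} that diabatic driving can suppress certain control errors. General speed limits for annealing were given by Garc\'\i a-Pintos {\em et al.}~\cite{GBBL}. Tang and Wright~\cite{TW} showed that amplitude amplification can fail without inverse queries. That obstruction is absent here, because the couplings may change sign.

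We prove two lower bounds, valid for all admissible families. Suppose that $x$ is found with constant probability in total evolution time $T$, with $o(N)$ classical evaluations of $f$. First, an algorithm that relies on the local adiabatic condition for a simple ground state needs $T=\Omega(1/\kappa)$, even if it uses many adaptively chosen runs. Second, every protocol, adiabatic or not, satisfies $TW=\Omega(1/\kappa)$, where $W$ is the expected time integral of the energy above the instantaneous ground level. For bounded $L$, $f_0\equiv1$ and $\theta$ uniform on $[0,\frac12]$, these bounds read
\begin{equation}
T=\Omega(N/\log N),\qquad TW=\Omega(N/\log N).
\label{eq:headline}
\end{equation}
The same instances can be solved non-adiabatically in time $O(\sqrt N)$. The common source of both bounds is that the ground energy is concave in $\theta$. We exploit this by averaging over $\theta$, in the spirit of Wegner's estimate~\cite{Wegner}. The averaging over $x$ goes back to~\cite{FG}.

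These are black-box results, and affine dependence on the costs is essential. They do not cover a driver designed from an explicit description of $f$. For integer costs in $\{0,\dots,m\}$, rescaled to $[0,1]$, the first bound is $\Omega(\min(m\sqrt N,N)/\log N)$. It therefore does not exclude a Grover speedup when $m$ is polylogarithmic in $N$, as it is for 3-SAT.

Section~\ref{sec1} treats adiabatic algorithms and section~\ref{sec2} arbitrary evolutions. Section~\ref{sec3} shows that both bounds are sharp up to the logarithm. In section~\ref{sec4} we pass from planted to independent costs. Throughout, $C$ denotes an absolute constant that may change from line to line.

\section{Lower Bound for Adiabatic Algorithms}
\label{sec1}

We begin with three lemmas in which time plays no role. The first bounds an inverse moment of the distance over which a convex function doubles.

\begin{lemma}
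\label{lem:convex}
Let $b$ be convex on $[0,\infty)$, with $b(0)=0$ and all chord slopes in $[1/N,3]$. For $\lambda>0$ define $h(\lambda)$ by $b(\lambda+h(\lambda))=2b(\lambda)$. Then $0<h(\lambda)\le\lambda$. If a random $\lambda\in(0,1]$ falls in each closed interval of length $\sigma$ with probability at most $Q$, then
\begin{equation}
\E\,\frac1{h(\lambda)+\sigma}\le\frac{CQ\log N}{\sigma}.
\end{equation}
\end{lemma}

\begin{proof}
The function $b$ is strictly increasing and $b(2\lambda)\ge2b(\lambda)$, so $0<h\le\lambda$. Both ends of the interval $[\lambda,\lambda+h(\lambda)]$ increase with $\lambda$. By convexity the slope $\beta(\lambda)=b(\lambda)/h(\lambda)$ of the chord over this interval is nondecreasing.

On $[\sigma,1]$ the monotone functions $b$ and $\beta$ take values in $[N^{-3/2},3]$. Hence $[\sigma,1]$ splits into at most $C\log N$ intervals $J$ on each of which $j=\lfloor\log_2b\rfloor$ and $k=\lfloor\log_2\beta\rfloor$ are constant. With $\ell=2^{j-k-1}$ we have $\ell<h<4\ell$ on $J$. If $\lambda<\lambda'$ lie in $J$, then $b(\lambda')<2b(\lambda)$ and so $\lambda'-\lambda<h(\lambda)$. Thus $J$ has length at most $4\ell$, and its contribution to the expectation is at most
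\[
\frac{Q(1+4\ell/\sigma)}{\ell+\sigma}\le\frac{4Q}{\sigma}.
\]
The interval $(0,\sigma)$ contributes at most $Q/\sigma$.
\end{proof}

Fix an admissible family. Write $E_f$ for the lowest eigenvalue of $H_f$, and put $A_f=H_f-E_f$ and $A_0=A_{f_0}$. For a planted instance,
\[
H_f=H_{f_0}-V,\qquad V=\lambda B_x,\qquad\lambda=f_0(x)-\theta\in(0,1].
\]
By (\ref{eq:model}) we have $\|B_x\|\le2$. Since $[0,1]$ is covered by at most $2/\sigma$ intervals of length $\sigma$, we have $Q\ge\sigma/2$. So for every fixed unit vector $u$,
\begin{equation}
\E\|P_xu\|^2\le\frac LN,\qquad \E|\me uVu|\le\frac{2L}N\le C\kappa .
\label{eq:small}
\end{equation}

For $z\ge0$ let $e(z)$ be the least nonnegative number such that
\[
\tilde A(z):=A_0-zB_x+e(z)\ge0 .
\]
It is the positive part of the largest eigenvalue of $zB_x-A_0$. Therefore $e$ is convex, $2$-Lipschitz and zero at $0$, and hence nondecreasing. For each $x$, Lemma~\ref{lem:convex} applies to $b(z)=e(z)+z/N$. From now on $e$, $b$, $h$ and $\tilde A$ without an argument are evaluated at $\lambda$. We have $\tilde A=H_f-\min(E_f,E_{f_0})$, so $\|\tilde A\|\le2$. If $g_0$ is a ground state of $H_{f_0}$, the variational principle gives
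\begin{equation}
A_f\le\tilde A\le A_f+|\me{g_0}V{g_0}| .
\label{eq:tilde}
\end{equation}

The second lemma says that a state of low energy hardly feels the planted cost, unless $b/h$ is large.

\begin{lemma}
\label{lem:V}
For every unit vector $\psi$,
\begin{equation}
\|V\psi\|\le6\left(\frac{\me\psi{\tilde A}\psi+b}{h+\sigma}\right)^{1/2}+\frac{4\sigma}{h+\sigma}.
\end{equation}
\end{lemma}

\begin{proof}
If $h<\sigma$, the last term exceeds $2\ge\|V\|$. Let $h\ge\sigma$. We have the identity
\[
(\lambda+h)\tilde A(\lambda)-\lambda\tilde A(\lambda+h)=hA_0+(\lambda+h)e(\lambda)-\lambda e(\lambda+h).
\]
Here $\tilde A(\lambda+h)\ge0$, $h\le\lambda\le1$, and $0\le e(\lambda+h)-e(\lambda)\le b(\lambda)$. It follows that $hA_0\le2\tilde A+b$.

Now $V=A_0-\tilde A+e$, and each of $A_0$, $\tilde A$, $e$ lies between $0$ and $2$. Hence
\[
\|V\psi\|^2\le6\bigl(\me\psi{A_0}\psi+\me\psi{\tilde A}\psi+e\bigr)\le\frac{18}h\bigl(\me\psi{\tilde A}\psi+b\bigr).
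\]
It remains to use $1/h\le2/(h+\sigma)$.
\end{proof}

The third lemma is the main estimate. It compares the states belonging to different instances with an eigenvector of their mixture.

\begin{lemma}
\label{lem:key}
Let a unit vector $\psi$ and a weight $w\in[0,1]$ depend measurably on the planted instance. Let $u$ be a unit eigenvector of $\rho=\E\,w\proj\psi$. Put $c=\ip\psi u$ and $\eta=\E\,w\me\psi{A_f}\psi$. Then
\begin{align}
Y&:=\E\,w|c|^2\me u{A_f}u\le C(\kappa+\eta),\label{eq:Y}\\
Z&:=\E\,w|c|\,|\me uV\psi|\le C\sqrt{\kappa(\kappa+\eta)}.\label{eq:Z}
\end{align}
\end{lemma}

\begin{proof}
Define
\[
X=\E\,w|c|^2\bigl(\me u{A_0}u+e\bigr),\qquad \Sigma=X+\kappa+\eta .
\]
Let $\tilde Y$ and $\tilde\eta$ be $Y$ and $\eta$ with $\tilde A$ in place of $A_f$. By (\ref{eq:small}) and (\ref{eq:tilde}),
\begin{equation}
Y\le\tilde Y\le C\Sigma,\qquad\tilde\eta\le C(\kappa+\eta).
\label{eq:step1}
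\end{equation}

The number $a=\|P_xu\|$ depends on $x$ only. It satisfies $\E a^2\le L\sigma^2$ and $\E a\le L\sigma$. Applying Lemma~\ref{lem:convex} conditionally on $x$, we get
\[
\E\,\frac{a^2}{h+\sigma}\le C\kappa,\qquad\E\,\frac{\sigma a}{h+\sigma}\le C\kappa .
\]
We also have $|\me uV\psi|\le a\|V\psi\|$ and $\E\,w|c|^2b\le X+1/N$. Lemma~\ref{lem:V} and the Cauchy--Schwarz inequality now give
\begin{equation}
Z\le C\sqrt{\kappa\,(\tilde\eta+X+1/N)}+C\kappa\le C\sqrt{\kappa\Sigma}.
\label{eq:step2}
\end{equation}

The eigenvalue equation for $u$ reads $\E\,wc\,\psi=(\E\,w|c|^2)\,u$. Since $A_0$ is not random and $A_0+e=\tilde A+V$, it implies
\[
X=\E\,wc\,\me u{A_0+e}\psi=\E\,wc\,\me u{\tilde A}\psi+\E\,wc\,\me uV\psi .
\]
Because $\tilde A\ge0$, the first term on the right has modulus at most $(\tilde Y\tilde\eta)^{1/2}$. The second has modulus at most $Z$. By (\ref{eq:step1}) and (\ref{eq:step2}), $X\le C\sqrt{(\kappa+\eta)\Sigma}$. The same bound holds trivially for $\kappa+\eta$, and hence for $\Sigma$. Thus $\Sigma\le C(\kappa+\eta)$. Substituting this into (\ref{eq:step1}) and (\ref{eq:step2}) proves the lemma.
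\end{proof}

We now introduce time. A {\em run} of duration $T$ consists of admissible families $H_f(t)$, $0\le t\le T$, continuous and piecewise $C^1$ in $t$, and an initial state that does not depend on $f$. The run is {\em $\delta$-adiabatic for $f$} if the lowest eigenvalue of $H_f(t)$ is simple for all $t$, the initial state is the ground state at $t=0$, and
\begin{equation}
\|\dot g_f(t)\|\le\delta\,\Delta_f(t),\qquad0\le t\le T .
\label{eq:adiabatic}
\end{equation}
Here $\Delta_f$ is the spectral gap and $g_f$ is the ground state, with its phase chosen so that $\ip{g_f}{\dot g_f}=0$.

Since $\|\dot g\|\le\|\dot H\|/\Delta$, condition (\ref{eq:adiabatic}) follows from the usual local condition $\|\dot H\|\le\delta\Delta^2$. It also holds for every run certified by the rigorous estimate of Jansen, Ruskai and Seiler~\cite[Theorem~3]{JRS}. For a $C^2$ path with a simple ground state, they bound the final trace distance between the evolved state and the ground state by
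\begin{equation}
\frac{\|\dot H(0)\|}{\Delta(0)^2}+\frac{\|\dot H(T)\|}{\Delta(T)^2}+\int_0^T\left(\frac{\|\ddot H\|}{\Delta^2}+7\frac{\|\dot H\|^2}{\Delta^3}\right){\rm d}t .
\label{eq:JRS}
\end{equation}
As $|\dot\Delta|\le2\|\dot H\|$ almost everywhere, the integrand dominates the derivative of $\|\dot H\|/\Delta^2$. So a run for which (\ref{eq:JRS}) is at most $\epsilon$ is $\epsilon$-adiabatic.

The first theorem says that a short run sends almost all the instances for which it is adiabatic to nearly the same state.

\begin{theorem}
\label{thm:run}
Consider a run of duration $T$, and let $S$ be the event that it is $\delta$-adiabatic for the planted instance $f$. For every $0<\epsilon\le\frac12$ there is a unit vector $u$, independent of $f$, such that
\begin{equation}
\E\,1_S\bigl(1-|\ip u{g_f(T)}|^2-\epsilon^2\bigr)_+\le C\,\frac\delta\epsilon\,\kappa T .
\end{equation}
\end{theorem}

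\begin{proof}
Choose a $C^1$ function $G$ on $[0,1]$ with $G(0)=0$ and $0\le G'\le1$, such that $G'=1$ on $[\epsilon^2,\frac12]$ and $G'=0$ outside $[\epsilon^2/4,\frac34]$. Then $G(z)\ge\frac14(z-\epsilon^2)_+$. Put
\[
\Phi(t)=\min_{\|u\|=1}\E\,1_S\,G\bigl(1-|\ip{g_f(t)}u|^2\bigr).
\]
Taking $u$ to be the initial state shows that $\Phi(0)=0$. On $S$ we have $\|\dot g_f\|\le2\delta$. Hence $\Phi$ is Lipschitz, and we may differentiate under the expectation.

Fix $t$ and a minimizer $u$. Put $c=\ip{g_f}u$, $s=(1-|c|^2)^{1/2}$ and $w=1_SG'(s^2)$. The first variation in a direction $v\perp u$ is $-2\,{\rm Re}\,\me v\rho u$, where $\rho=\E\,w\proj{g_f}$. It vanishes for all such $v$, so $u$ is an eigenvector of $\rho$. Lemma~\ref{lem:key} applies with $\psi=g_f$ and $\eta=0$, and gives $Y\le C\kappa$.

Since $\dot g_f\perp g_f$, we have $|\ip u{\dot g_f}|\le s\delta\Delta_f$. Where $w>0$ we have $|c|s\ge\epsilon/4$. Moreover $\Delta_fs^2\le\me u{A_f}u$. Keeping $u$ fixed, we see that the upper right derivative of $\Phi$ at $t$ is at most
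\[
2\delta\,\E\,w|c|s\,\Delta_f\le\frac{8\delta}\epsilon\,\E\,w|c|^2s^2\Delta_f\le\frac{8\delta}\epsilon\,Y\le C\,\frac\delta\epsilon\,\kappa .
\]
Integration over $[0,T]$ completes the proof.
\end{proof}

\begin{corollary}
Fix a run of duration $T$ and a final measurement. Call an instance solved if the run is $\delta$-adiabatic for it and measuring $g_f(T)$ returns $x$ with probability at least $\frac12$. A planted instance is solved with probability at most $16/N+C\delta\kappa T$.
\end{corollary}

\begin{proof}
Take $\epsilon=\frac14$ in Theorem~\ref{thm:run}. At most $16$ values of $x$ are returned with probability above $\frac1{16}$ when $u$ is measured. For a solved instance with any other $x$, the trace distance $s=(1-|\ip u{g_f(T)}|^2)^{1/2}$ is at least $\frac7{16}$, so $s^2-\epsilon^2\ge\frac18$. Now use Markov's inequality.
\end{proof}

One might hope to locate the crossing with preliminary runs. To cover this, we define an {\em adiabatic algorithm with slack $K\ge1$} to be a classical randomized algorithm with a bounded number of adaptive steps. In each step it either evaluates $f$ at one point, or submits to a device a run, a tolerance $0<\epsilon\le\frac12$ and a measurement with finitely many outcomes. If the run is $K\epsilon$-adiabatic for $f$, the device measures a state within trace distance $\epsilon$ of the final ground state. Otherwise it may measure any state. The algorithm has {\em success probability $p$} if it outputs $x$ with probability at least $p$, on average over $f$, for every device, possibly randomized, that keeps this promise. Already for $K=1$ the promise contains the guarantee (\ref{eq:JRS}), and a larger $K$ promises more.

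\begin{theorem}
\label{thm:alg}
Suppose that an adiabatic algorithm with slack $K$ uses runs of total duration at most $T$ and at most $R$ evaluations, and has success probability $p$ on the planted instances. Then
\begin{equation}
p^2\le C\left(K\kappa T+\frac{R+1}N\right).
\end{equation}
\end{theorem}

\begin{proof}
We construct a device. Given a run of duration $T'$ and a tolerance $\epsilon$, take $u$ from Theorem~\ref{thm:run} with $\delta=K\epsilon$. Outside $S$ the device measures $\chi_f=u$. On $S$, let $\alpha=\arccos|\ip u{g_f(T')}|$ and $\alpha_0=\arcsin\epsilon$. The device measures the vector $\chi_f$ obtained by rotating $g_f(T')$ towards the line of $u$ through the angle $\min(\alpha,\alpha_0)$. This keeps the promise. For $\alpha\ge\alpha_0$,
\[
1-\cos(\alpha-\alpha_0)\le\sin^2(\alpha-\alpha_0)\le\sin(\alpha+\alpha_0)\sin(\alpha-\alpha_0)=\sin^2\alpha-\epsilon^2 .
\]
Hence Theorem~\ref{thm:run} gives
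\begin{equation}
\E\bigl(1-|\ip u{\chi_f}|\bigr)\le CK\kappa T'.
\label{eq:perrun}
\end{equation}

Fix the coin tosses of the algorithm. Consider a reference process in which every run is answered by measuring its vector $u$, and every evaluation is answered from $f_0$. This process is independent of $f$. Denote its expectation by $\E_0$. Given $f$ and the history before step $j$, let $\pi_j$ and $\pi_j^0$ be the true and the reference laws of the answer, and put
\[
d_j=1-\sum_o\sqrt{\pi_j(o)\pi_j^0(o)} .
\]
For a run, the Cauchy--Schwarz inequality gives $d_j\le1-|\ip u{\chi_f}|$. For an evaluation at $y$ we have $d_j=1_{x=y}$. By (\ref{eq:perrun}),
\begin{equation}
\E\,\E_0\sum_jd_j\le CK\kappa T+R/N .
\label{eq:sumd}
\end{equation}

The rest is a chain rule for the Hellinger distance, of a standard kind. Fix $f$. Let $\zeta_j$ be $(\pi_j/\pi_j^0)^{1/2}$ at the observed answer, and let $\xi_j=\zeta_1\cdots\zeta_j$, $\xi_0=1$. Given the past, under the reference law, $1-\zeta_j$ has mean $d_j$ and second moment at most $2d_j$. If $\xi_{j-1}\le1$, write
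\[
1-\xi_j=(1-\xi_{j-1})+\xi_{j-1}(1-\zeta_j).
\]
Squaring shows that the conditional mean of $(1-\xi_j)^2$ is at most $(1-\xi_{j-1})^2+2d_j$. If $\xi_{j-1}>1$, then $(1-\xi_j)_+^2\le(1-\zeta_j)^2$. So the final value $\xi$ satisfies $\E_0(1-\xi)_+^2\le2\E_0\sum_jd_j$.

The true probability of a wrong output is at least $\E_0(\xi^21_{\rm wrong})$, and $\xi^2\ge1-2(1-\xi)_+$. On average over $f$, the reference output is right with probability $1/N$. Therefore the probability of a right output is at most
\[
\frac1N+2\Bigl(2\,\E\,\E_0\sum_jd_j\Bigr)^{1/2}.
\]
Inserting (\ref{eq:sumd}) and averaging over the coin tosses proves the theorem.
\end{proof}

\begin{corollary}
\label{cor:main}
Let $K$, $L$ and $p>0$ be fixed, and let $R=o(N)$ as $N\to\infty$. An adiabatic algorithm obeys the following bounds.
\begin{enumerate}
\item If $\theta$ is uniform on an interval of length $\ell\ge\sigma$, then $T=\Omega(\ell N/\log N)$.
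\item If $f_0\equiv1$ and $\theta$ is uniform on the multiples of $1/m$ in $[0,\frac12]$, then $T=\Omega(\min(m\sqrt N,N)/\log N)$.
\item If $f_0\ge\frac12$ and $\theta\le\frac14$, then $T=\Omega(\sqrt N/(Q'\log N))$, where
\[
Q'=\sup_z\Pp(z\le\gamma_{-1}\le z+\sigma).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $Q=\sigma/\ell$, and in the second $Q\le C(1/m+\sigma)$. In the third, $\gamma_{-1}$ differs by at most $4/N$ from $N^{-1}\sum_y(f_0(y)-\theta)^{-1}$. The derivative of this sum in $\theta$ lies in $[1,16]$. Hence $Q/20\le Q'\le5Q$.
\end{proof}

By the third statement, an adiabatic algorithm can come within logarithmic factors of the Grover time on these ensembles only if the first inverse moment can be guessed to precision $N^{-1/2}$ with inverse polylogarithmic probability. This holds whatever path the algorithm uses.

\section{Lower Bound for Arbitrary Evolutions}
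\label{sec2}

We turn to the exact Schr\"odinger dynamics. No gap, simplicity of the ground state or slowness is assumed. Lemma~\ref{lem:key} gives the following speed limit.

\begin{lemma}
\label{lem:speed}
Let ${\rm i}\dot\psi=H_f(t)\psi$, where the families $H_f(t)$ are admissible and piecewise continuous in $t$. The initial unit vector and a time-independent weight $w\in[0,1]$ may depend on the planted instance. Define $\rho(t)$ and $\eta(t)$ as in Lemma~\ref{lem:key}. Then for almost all $t$,
\begin{equation}
\left|\frac{\rm d}{{\rm d}t}\|\rho(t)\|\right|\le C\sqrt{\kappa\,\eta(t)}.
\end{equation}
\end{lemma}

\begin{proof}
Both $\rho$ and $\|\rho\|$ are Lipschitz. Take a time $t$ at which both are differentiable and the Hamiltonian is continuous. Let $u$ be a top eigenvector of $\rho(t)$. The nonnegative function $\|\rho\|-\me u\rho u$ vanishes at $t$, so
\[
\frac{\rm d}{{\rm d}t}\|\rho\|=\me u{\dot\rho}u=2\,{\rm Im}\,\E\,wc\,\me u{H_f}\psi .
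\]
We bound this in two ways. Since $c\ip u\psi$ is real, $H_f$ can be replaced by $A_f\ge0$. This gives the bound $2\sqrt{Y\eta}$. Since $\E\,wc\,\me u{H_{f_0}}\psi=\|\rho\|\me u{H_{f_0}}u$ is real, $H_f$ can also be replaced by $-V$. This gives the bound $2Z$. If $\eta\le\kappa$, use the first bound and (\ref{eq:Y}). Otherwise use the second and (\ref{eq:Z}).
\end{proof}

A {\em protocol} starts from a pure state independent of $f$ and makes a bounded number of steps, each chosen according to the earlier outcomes. A step is one of the following:
\begin{enumerate}
\item an evolution under piecewise continuous admissible families;
\item an instantaneous measurement with finitely many Kraus operators that do not depend on $f$;
\item a classical evaluation of $f$ at one point.
\end{enumerate}
Steps of the second kind are free, and include all unitary gates and coin tosses. Quantum memory is kept between steps. The {\em excess action} of the protocol is
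\begin{equation}
W=\E\int\bigl(\me{\psi(t)}{H_f(t)}{\psi(t)}-E_f(t)\bigr)\,{\rm d}t .
\end{equation}
The integral runs over all evolution steps, and the mean is taken over $f$ and all outcomes.

\begin{theorem}
\label{thm:action}
Suppose that on every branch a protocol evolves for total time at most $T$ and makes at most $R$ evaluations. If it outputs $x$ with probability $p$ on the planted instances, then
\begin{equation}
p^3\le C\left(\kappa TW+\frac{R+1}N\right).
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $p>0$, and that the protocol stops and succeeds as soon as it evaluates $f$ at $x$. The histories without such an evaluation form a finite tree. For a node $v$, let $p_v$ be the probability of reaching it and $\psi_v$ the state there. Both are functions of $f$.

We shall assign to the nodes masses $q_v\ge0$ that do not depend on $f$. The root has mass $q=2/p$, and the masses of the children of a node add up to the mass of that node. With the convention $0/0=0$, put
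\[
r_v=\left\|\E\,\frac{q_vp_v}{q_v+p_v}\proj{\psi_v}\right\| .
\]
At the root this equals $q/(q+1)$. We follow it through the three kinds of step.

An evolution node has one child. Let $T_v$ be its duration and $W_v$ its contribution to $W$. Apply Lemma~\ref{lem:speed} with $w=p_v/(q_v+p_v)$. Since $q_vw\le p_v$, the value of $r$ drops by at most
\[
Cq_v\int\sqrt{\kappa\eta}\,{\rm d}t\le C\sqrt{\kappa\,q_vT_vW_v}.
\]

An evaluation at $y$ has one child, for which $p_v$ is multiplied by $1_{x\ne y}$. The value of $r$ drops by at most $q_v/N$.

At a measurement with Kraus operators $M_j$, let $u$ be a top eigenvector of the matrix defining $r_v$. Give child $j$ the mass $q_j=q_v\|M_ju\|^2$. Its probability is $p_j=p_v\|M_j\psi_v\|^2$. Test the matrix of child $j$ in the direction $M_ju$, and use the Cauchy--Schwarz inequality together with $\sum_jM_j^*M_j=1$. This gives
\[
\sum_jr_j\ge\E\sum_j\frac{q_vp_v|\ip{M_ju}{M_j\psi_v}|^2}{q_j+p_j}\ge\E\,\frac{q_vp_v|\ip u{\psi_v}|^2}{q_v+p_v}=r_v .
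\]
So nothing is lost at a measurement.

At a leaf with output $y$ we have $r_v\le\E\min(q_v,p_v)\le q_v/N+\E\,p_v1_{x\ne y}$. The sum over the leaves is therefore at most $q/N+1-p$.

The ratios $q_v/q$ are the visiting probabilities of a random branch. Hence $\sum q_vT_v\le qT$ over the evolution nodes, and $\sum q_v\le qR$ over the evaluation nodes. Adding all losses and using the Cauchy--Schwarz inequality once more, we obtain
\[
\frac q{q+1}\le1-p+\frac{q(R+1)}N+C\sqrt{q\kappa TW}.
\]
As $1/(q+1)\le p/2$, one of the last two terms is at least $p/4$. Either case gives the claim.
\end{proof}

For the ensemble in (\ref{eq:headline}), with fixed $p$ and $L$ and with $R=o(N)$, the theorem gives $W/T=\Omega(N/(T^2\log N))$. A protocol that runs in the Grover time must therefore stay, on average, $\Omega(1/\log N)$ above the ground energy. The whole spectrum has width at most $2$.

\section{Sharpness of the Bounds}
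\label{sec3}

The matching upper bounds are variants of known algorithms. The first uses the local schedule of~\cite{RC}. The second uses Grover iterations, with their number chosen at random as in~\cite{BBHT}.

\begin{theorem}
\label{thm:upper}
Let $f_0\equiv1$, $\theta\in[0,\frac12]$ and $L=1$.
\begin{enumerate}
\item Suppose that the possible values of $\theta$ are covered by $m$ intervals of length $\sigma$. For every $\delta>0$ there is a run of duration at most $Cm\sqrt N/\delta$ that is $\delta$-adiabatic for every instance and has final ground state $|x\rangle$.
\item For every divisor $k\ge2$ of $N$ there is a protocol without evaluations that finds $x$ with probability at least $\frac18$ on every instance, with $T\le CN/\sqrt k$ and $W\le C\sqrt k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $\lambda=1-\theta\in[\frac12,1]$ and $\hat f-1=-\lambda\proj x$.

(1) Take $H=-(1-\tau)\proj++\tau(\hat f-1)$, $0\le\tau\le1$. It is nonpositive, and it vanishes on the orthogonal complement of $|+\rangle$ and $|x\rangle$. Diagonalizing it on their span gives
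\[
\Delta^2=\Bigl(1-\frac1N\Bigr)(1-\tau-\tau\lambda)^2+\frac{(1-\tau+\tau\lambda)^2}N\ge\frac{d(\tau)^2+\sigma^2}4,
\]
where $d(\tau)$ is the distance from $\tau$ to the set of possible values of $1/(1+\lambda)$. Choose the schedule $\dot\tau=\delta(d(\tau)^2+\sigma^2)/4$. Since $\|\partial_\tau H\|\le1$, we have $\|\dot H\|\le\delta\Delta^2$. The set of values of $1/(1+\lambda)$ is covered by $m$ intervals of length $\sigma$, so
\[
T=\frac4\delta\int_0^1\frac{{\rm d}\tau}{d(\tau)^2+\sigma^2}\le\frac{4(1+\pi)m}{\delta\sigma}.
\]

(2) Split the points into $N/k$ blocks of size $k$. Treat the blocks in turn, in a register of dimension $k$ prepared in its uniform superposition $|+\rangle$. For the current block use the Hamiltonians $\pm(\hat f-1)$, restricted to that block. In unit time they produce a unitary $U$ and its inverse. Let $J=2\proj+-1$. Apply $(JUJU^{-1})^j$, with $j$ uniform on $\{0,\dots,n-1\}$ and $n=\lceil4\sqrt k\rceil$. Then test whether the state is $|+\rangle$. If it is, go on to the next block. If it is not, measure in the standard basis and output the result.

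The total time is at most $CN/\sqrt k$. In a block without $x$ the Hamiltonian is zero, so the state stays $|+\rangle$ and no excess action accrues. Hence $W\le C\sqrt k$.

In the block containing $x$ we have $U={\rm e}^{{\rm i}\lambda\proj x}$. The angle $\alpha$ between the lines of $|+\rangle$ and $U|+\rangle$ satisfies
\[
\sin^2\alpha=2(1-\cos\lambda)\frac{k-1}{k^2}\in\Bigl[\frac1{9k},\frac14\Bigr],
\]
so that $\sin2\alpha\ge1/(2\sqrt k)$. The iterated operator is the product of the reflections in these two lines, that is, a rotation through $2\alpha$. Thus $|+\rangle$ is rejected with probability
\[
\frac1n\sum_{j=0}^{n-1}\sin^2(2j\alpha)\ge\frac12-\frac1{2n\sin2\alpha}\ge\frac14 .
\]
The state is then orthogonal to $|+\rangle$ and lies in the span of $|+\rangle$ and $|x\rangle$. It yields $x$ with probability $1-1/k\ge\frac12$.
\end{proof}

The first part matches statements (1) and (2) of Corollary~\ref{cor:main} up to the factor $\log N$. The second gives $TW=O(N)$ for each choice of $k$, and $T=O(\sqrt N)$ for $k=N$. We do not know whether the logarithm in the lower bounds can be removed.

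\section{Independent Costs}
\label{sec4}

A table of independent costs is a mixture of planted ensembles. The lower bounds therefore also hold for typical random tables.

\begin{theorem}
Let $f(1),\dots,f(N)$ be independent, with a common density $\varphi$ on $[0,1]$ and distribution function $F$, and let $x$ be the minimizer. Suppose that $\varphi\le\nu\,(F+1/N)$ for some number $\nu$. Then Theorems~\ref{thm:alg} and~\ref{thm:action} hold for this ensemble with $\kappa$ replaced by $L\nu\log N/N$.
\end{theorem}

\begin{proof}
Draw $\theta$ from the density $N\varphi(1-F)^{N-1}$ of the minimum. Then draw $N$ independent values $f_0(y)$ from $\varphi$ conditioned to exceed $\theta$, and draw $x$ uniformly. The table (\ref{eq:planted}) has the required law.

Put $\mu=\min f_0$ and $\Lambda=-\log(1-F)$. The joint density of $\theta$ and $f_0$ is
\[
N\Lambda'(\theta)\,1_{\theta<\mu}\prod_y\varphi(f_0(y)).
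\]
Given $f_0$, we thus have a planted ensemble in which $\theta$ has density $\Lambda'(\theta)/\Lambda(\mu)$ on $[0,\mu)$. The hypothesis gives $\Lambda'=\varphi\,{\rm e}^\Lambda\le\nu(\Lambda+1/N){\rm e}^\Lambda$. With $\Gamma=N\Lambda(\mu)$, the conditional value of $Q$ therefore satisfies
\[
Q(f_0)\le\nu\sigma\,(1+1/\Gamma)\,{\rm e}^{\Gamma/N}.
\]
The law of $f_0$ is the product law weighted by $\Gamma$. Under the product law $\Gamma$ is a standard exponential variable, so here it has density $z{\rm e}^{-z}$. Since $N\ge2$,
\[
\E\,Q(f_0)\le\nu\sigma\int_0^\infty(z+1){\rm e}^{-z/2}\,{\rm d}z=6\nu\sigma .
\]
Hence $\E\,\kappa(f_0)\le6L\nu\log N/N$.

Now apply the two theorems conditionally on $f_0$. In Theorem~\ref{thm:alg} the device draws $f_0$ from its conditional law given $f$, and we average the resulting bound by Jensen's inequality. In Theorem~\ref{thm:action} we first take square roots, and then average by the Jensen and Cauchy--Schwarz inequalities.
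\end{proof}

The hypothesis holds for a $C^1$ density with $\varphi(0)\le\nu/N$ and $\varphi'\le\nu\varphi$. For example, the exponential density proportional to $N^z$ and the Gaussian density proportional to $N^{-(2z-1)^2}$ both satisfy it with $\nu=O(\log N)$.

\end{document}
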